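# Uniform nondegeneracy of most minimax problems in infinite-dimensional separable or reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimax problems $\max\{f_1(x),\dots,f_m(x)\}\to\min$, $x\in X$, with continuously differentiable $f_i$. Here $X$ is a separable or reflexive Banach space whose dimension is infinite or at least $2m-3$. We show that, outside a closed porous set of problems in the uniform $C^1$ metric, the derivatives of $f_1,\dots,f_m$ are affinely independent at every stationary point, with a bound that does not depend on the point. Hence the objective function is nondifferentiable at every local minimizer at which two or more functions are active. No growth condition and no smoothness of $X$ are needed. For coercive problems whose derivatives are bounded on bounded sets, the result also holds within the subclass in which prescribed functions are asymptotically active along a minimizing sequence. This extends a theorem of Zaslavski on global minimizers of the maximum of two functions on $R^n$.

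**Keywords** Banach space · Minimax problem · Porous set · Stationary point

**Mathematics Subject Classification** 49J35 · 54E52 · 46G05

## 1 Introduction

The maximum of finitely many smooth functions may fail to be differentiable where several of them are active [8]. In this paper we consider the problems

$$\max\{f_1(x),\dots,f_m(x)\}\to\min,\quad x\in X,$$

where $X$ is a real Banach space and $m\ge2$, and ask whether this failure is typical at their solutions.

For $X=R^n$ and $m=2$ the question was posed by Rubinov and answered by Zaslavski [20], after partial results in [17–19]. Consider the pairs $(f,g)$ of $C^1$ functions with coercive maximum. By [20], those having a global minimizer at which $f=g$ and $\nabla f=\nabla g$ form a closed nowhere dense set. This set is also nowhere dense among the pairs having a global minimizer at which $f=g$. Other generic nondegeneracy results in finite dimensions use higher smoothness or semi-algebraic data; see, for example, [6,12].

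The proof in [20] localizes the problem near a minimizer, using compactness and a smooth bump function. In infinite dimensions a minimizer need not exist, and spaces such as $\ell_1$, $L_1[0,1]$ and $C[0,1]$ have no $C^1$ bump function. We show that the theorem nevertheless extends to all separable and all reflexive spaces. We also replace nowhere density by porosity, treat all exact and approximate stationary points at once, and allow any number of functions when $\dim X=\infty$.

The closest infinite-dimensional results known to us concern approximation by maps without critical points [2–4,13]. They need smoothness of the space. For instance, uniform approximation of all continuous real functions on an infinite-dimensional separable space by $C^1$ functions without critical points is possible exactly when the dual is separable [4]. The approximation in these papers is mostly of values only, although [13] also approximates derivatives on $c_0$. They give no uniform lower bound on the derivative, and it is such a bound that yields an open set of problems here.

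For $y\in R^m$ put $|y|=\max_i|y_i|$. Let $e_1,\dots,e_m$ be the standard basis of $R^m$ and let $e=(1,\dots,1)$. The closed ball with center $x$ and radius $t$ is denoted by $B(x,t)$. For $A=(a_1,\dots,a_m)\in(X^*)^m$, $\lambda\in R^m$ and $v\in X^{**}$ set

$$\|A\|=\max_i\|a_i\|,\qquad \lambda A=\sum_i\lambda_ia_i,\qquad Av=(v(a_1),\dots,v(a_m)).$$

Let $\mathcal C$ be the set of continuously Fréchet differentiable maps $F=(f_1,\dots,f_m):X\to R^m$. For $F,H\in\mathcal C$ put $\varphi_F=\max_if_i$ and

$$\|F\|_0=\sup_x|F(x)|,\quad \|F'\|_0=\sup_x\|F'(x)\|,\quad \|F\|_1=\max\{\|F\|_0,\|F'\|_0\},$$

$$d(F,H)=\|F-H\|_1(1+\|F-H\|_1)^{-1},\tag{1.1}$$

with $\infty/\infty=1$. The same norms are used for scalar functions. The metric space $(\mathcal C,d)$ is complete.

Denote by $\mathcal M$ the set of all $F\in\mathcal C$ such that $F'$ is bounded on bounded sets and $\varphi_F(x)\to\infty$ as $\|x\|\to\infty$. It is open and closed in $\mathcal C$, and $\inf\varphi_F$ is finite for $F\in\mathcal M$. For a nonempty $I\subset\{1,\dots,m\}$ let $\mathcal M_I$ be the set of all $F\in\mathcal M$ for which there is a sequence $\{x_k\}$ with

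$$\lim_k\varphi_F(x_k)=\lim_kf_i(x_k)=\inf\varphi_F,\quad i\in I.\tag{1.2}$$

This set is closed, being the zero set in $\mathcal M$ of the continuous function $F\mapsto\inf(2\varphi_F-\min_{i\in I}f_i)-\inf\varphi_F$. Let $\mathcal M_I^a$ be the set of those $F\in\mathcal M$ for which (1.2) holds with a constant sequence. If $\dim X<\infty$, then $\mathcal M_I^a=\mathcal M_I$.

Let $\Sigma$ be the set of all $A\in(X^*)^m$ whose components span a space of dimension at most $m-2$. Define

$$\sigma(A)=\operatorname{dist}(A,\Sigma),\qquad s(F)=\inf_{x\in X}\sigma(F'(x)),\qquad \mathcal G=\{F\in\mathcal C:s(F)=0\}.$$

For a pair of functions, $s(f,g)=\inf_x\max\{\|f'(x)\|,\|g'(x)\|\}$. In general,

$$|s(F)-s(H)|\le\|F'-H'\|_0.\tag{1.3}$$

The function $f_i$ is *active* at $x$ if $f_i(x)=\varphi_F(x)$. The point $x$ is *stationary* if zero is a convex combination of the derivatives at $x$ of the active functions. Every local minimizer of $\varphi_F$ is stationary. The next statement explains the role of $s(F)$.

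**Proposition 1.1** *Let $F\in\mathcal C$, $x\in X$ and $\lambda,\mu\in R^m$, where $\lambda_i\ge0$, $\sum\lambda_i=1$, $\sum\mu_i=0$ and $\sum|\mu_i|=1$. Then*

$$\|\lambda F'(x)\|+2\|\mu F'(x)\|\ge s(F).\tag{1.4}$$

*In particular, let $F\notin\mathcal G$ and let $x$ be stationary. Then $f_1'(x),\dots,f_m'(x)$ are affinely independent and $\|f_i'(x)-f_j'(x)\|\ge s(F)$ for $i\ne j$. If at least two functions are active at $x$, then $\varphi_F$ is not Gâteaux differentiable at $x$.*

Inequality (1.4) also applies at approximately stationary points, so it is informative even when no minimizer exists.

Write $\operatorname{dens}X$ for the least cardinality of a dense subset of $X$. We assume that $X$ satisfies one of the following conditions.

(A1) $2m-3\le\dim X<\infty$.

(A2) $\operatorname{dens}X^*>\operatorname{dens}X$.

(A3) $\dim X=\infty$, and for each open $U\subset X$ there is a $C^1$ function $u\ge0$ with $\|u\|_1\le1$ and $U=\{x:u(x)>0\}$.

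For $m=2$, condition (A1) holds in every $R^n$. Condition (A2) holds, for example, in $\ell_1$, $C[0,1]$ and $\ell_\infty$.

**Proposition 1.2** *If $\dim X=\infty$ and $X$ is reflexive or has a separable dual, then (A3) holds. Consequently, every infinite-dimensional separable or reflexive Banach space satisfies (A2) or (A3).*

A subset $E$ of a metric space $Y$ is called *porous* if there is $\alpha>0$ such that for each $y\in Y$ and $r\in(0,1]$ the set $B(y,r)\setminus E$ contains a ball of $Y$ of radius $\alpha r$. Porous sets are nowhere dense. Our main result is the following.

**Theorem 1.1** *Let $X$ satisfy (A1), (A2) or (A3), and let $Y$ be one of the spaces $\mathcal C$, $\mathcal M$, $\mathcal M_I$. Then $\mathcal G\cap Y$ is a closed porous subset of $(Y,d)$. The same holds for $Y=\mathcal M_I^a$ if $X$ satisfies (A1) or (A3), or satisfies (A2) and has the Radon–Nikodým property.*

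For $X=R^n$ and $m=2$, the spaces $\mathcal M$ and $\mathcal M_{\{1,2\}}$ are the two spaces of [20]. By Proposition 1.1, the exceptional set of [20] lies in $\mathcal G$. Thus even in that setting the exceptional set is porous, and it remains so when global minimizers are replaced by arbitrary stationary points.

Theorem 1.1 will be deduced from a perturbation result.

**Theorem 1.2** *Let $X$ satisfy (A1), (A2) or (A3). There is $c\in(0,1)$, depending only on $X$ and $m$, such that for each $F\in\mathcal C$ and all $r,\delta>0$ there is $P\in\mathcal C$ with*

$$\|P\|_0\le\delta,\qquad\|P'\|_0\le r,\qquad s(F+P)\ge cr.\tag{1.5}$$

*Under (A2) or (A3) one can take $c=(96m^2)^{-1}$, and one $P$ can be chosen for all $F$ in a given compact subset of $(\mathcal C,d)$.*

The rapidly rotating perturbations used in infinite dimensions go back to Nash [14]. The coloring argument used in finite dimensions follows Donaldson [11]. Section 5 shows that several features of Theorem 1.2 cannot be improved. We do not know whether the theorems hold in every nonseparable Banach space, or whether the assertion on $\mathcal M_I^a$ holds in every separable one.

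## 2 Auxiliary results

*Proof of Proposition 1.1* Let $A=F'(x)=(a_1,\dots,a_m)$. Put $\omega_k=\operatorname{sign}\mu_k-\sum_l\lambda_l\operatorname{sign}\mu_l$. Then $|\omega_k|\le2$, $\sum\lambda_k\omega_k=0$ and $\sum\mu_k\omega_k=1$. Hence the tuple

$$T=(a_k-\lambda A-\omega_k\,\mu A)_{k=1}^m$$

satisfies $\lambda T=\mu T=0$. Since $\lambda$ and $\mu$ are linearly independent, $T\in\Sigma$. This gives (1.4).

At a stationary point we can choose $\lambda$ with $\lambda A=0$. Then $2\|\mu A\|\ge s(F)>0$ for all admissible $\mu$, which is affine independence. The choice $\mu=(e_i-e_j)/2$ gives $\|a_i-a_j\|\ge s(F)$. Finally, the directional derivative of $\varphi_F$ at $x$ is the maximum of the active functionals $a_i$. It is linear only if these functionals coincide. □

*Proof of Proposition 1.2* The argument uses differences of convex functions, as in [7,16]. If $X$ is reflexive or $X^*$ is separable, then $X$ has an equivalent locally uniformly rotund (LUR) norm whose dual norm is LUR [9, Chapters II and VII]. Condition (A3) is invariant under renorming, so we use this norm. Its square is of class $C^1$, and

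$$2\|x\|^2+2\|y_k\|^2-\|x+y_k\|^2\to0\quad\text{implies}\quad y_k\to x.\tag{2.1}$$

Since the dual norm is LUR, every continuous convex function on $X$ is a uniform limit of convex $C^1$ functions [5].

Let $U\ne X$ be open; the case $U=X$ is trivial. The function

$$h(x)=\sup_{y\notin U}\big(\|x+y\|^2-2\|y\|^2\big)$$

is convex, bounded below, and at most $2\|x\|^2$. By (2.1), $2\|x\|^2-h(x)>0$ exactly when $x\in U$. Choose convex $C^1$ functions $h_k$ with $h\le h_k\le h+1/k$. They are bounded on bounded sets, and hence Lipschitz on bounded sets.

Let $\phi\in C^\infty(R)$ vanish on $(-\infty,0]$ and be positive on $(0,\infty)$. Put

$$u_k(x)=\phi(2\|x\|^2-h_k(x))\,\phi(k-\|x\|^2).$$

Then $\|u_k\|_1<\infty$, and the union of the sets $\{u_k>0\}$ is $U$. The function $u=\sum_{k\ge1}2^{-k}(1+\|u_k\|_1)^{-1}u_k$ is as required. For the last assertion, note that a separable space with nonseparable dual satisfies (A2). □

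Let $J$ be the set of pairs $(i,j)$ with $1\le i<j\le m$.

**Lemma 2.1** *For each $T\in\Sigma$ there are $(i,j)\in J$ and $\lambda,\mu\in[-1,1]^m$ such that*

$$\lambda T=\mu T=0,\qquad\lambda_i=\mu_j=1,\qquad\lambda_j=\mu_i=0.$$

*Proof* Write two independent linear relations among the components of $T$ as the rows of a $2\times m$ matrix. Choose columns $i<j$ whose determinant has the largest absolute value, and multiply the matrix on the left by the inverse of this $2\times2$ submatrix. By Cramer's rule, all entries of the product lie in $[-1,1]$. Its rows are $\lambda$ and $\mu$. □

For $p=(i,j)\in J$ and $\theta\in R$ set $w_p(\theta)=-(\sin\theta)e_i+(\cos\theta)e_j$.

**Lemma 2.2** *Let $A\in(X^*)^m$, $\beta>0$ and $\eta\ge0$. Suppose that for each $p\in J$ there are $\theta_p\in R$ and $v_p\in X^{**}$ with $\|v_p\|\le1$ and $|Av_p-\beta w_p(\theta_p)|\le\eta$. Then $\sigma(A)\ge\beta/(2m)-\eta$.*

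*Proof* Let $T\in\Sigma$ and take $p=(i,j)$, $\lambda$, $\mu$ from Lemma 2.1. The vector $\zeta=-(\sin\theta_p)\lambda+(\cos\theta_p)\mu$ satisfies $\zeta T=0$, $\sum|\zeta_k|\le2m$ and $\zeta\cdot w_p(\theta_p)=1$. Therefore

$$\beta=\zeta\cdot(\beta w_p(\theta_p)-Av_p)+\zeta\cdot(A-T)v_p\le2m(\eta+\|A-T\|).$$

Taking the infimum over $T$ proves the lemma. □

For $L=(\ell_p)_{p\in J}\in(X^*)^J$ and $\tau>0$ define

$$W_{L,\tau}(x)=\tau\sum_{p=(i,j)\in J}\big[\cos(\ell_p(x)/\tau)\,e_i+\sin(\ell_p(x)/\tau)\,e_j\big].$$

Each coordinate of this map is a sum of $m-1$ terms. Hence

$$\|W_{L,\tau}\|_0\le(m-1)\tau,\qquad\|W_{L,\tau}'\|_0\le(m-1)\max_p\|\ell_p\|.\tag{2.2}$$

Moreover,

$$W_{L,\tau}'(x)v=\sum_{p\in J}v(\ell_p)\,w_p(\ell_p(x)/\tau),\quad v\in X^{**}.\tag{2.3}$$

**Lemma 2.3** *Let $X$ be the Euclidean space $R^n$ with $n\ge2m-3$. There is $K=K(n,m)$ such that for all $A\in(X^*)^m$ and $b\in(0,1]$*

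$$\operatorname{vol}\{T\in(X^*)^m:\|T\|\le1,\ \sigma(A+T)<b\}\le Kb^{n+1}.$$

*Proof* Suppose that $\sigma(A+T)<b$. By Lemma 2.1 there is $(i,j)\in J$ such that the $i$th and $j$th components of $A+T$ lie within $mb$ of the span of the other $m-2$ components.

Fix $(i,j)$ and the other components of $T$. Each of the two remaining components then lies in the unit ball and within $mb$ of a fixed affine subspace of dimension $m-2$. The set of such vectors has volume at most a constant times $b^{n-m+2}$, with the constant depending only on $n,m$. Apply Fubini's theorem, sum over $J$, and note that $2(n-m+2)\ge n+1$. □

## 3 Proof of Theorem 1.2

Under (A2) or (A3) it suffices to prove (1.5) with $c=(48m^2)^{-1}$, simultaneously for all $F$ in a finite set $\mathcal F\subset\mathcal C$. Indeed, a compact set has a finite $r/(96m^2)$-net with respect to $\|\cdot\|_1$, and (1.3) then gives the last assertion of the theorem. We treat the three conditions separately.

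*Case (A2).* Let $S\subset X^*$ be the closed linear span of all $f_i'(x)$ with $F\in\mathcal F$, $1\le i\le m$ and $x\in X$. The derivatives are continuous, so $\operatorname{dens}S\le\operatorname{dens}X$. (This count is the standard obstruction to $C^1$ bump functions; see [9, Chapter II].) By (A2), the quotient $X^*/S$ is infinite-dimensional.

Take an Auerbach basis of a subspace of $X^*/S$ of dimension $|J|$. Lift its vectors to $X^*$, and extend its coordinate functionals to $X^*/S$ by the Hahn–Banach theorem. We obtain $\ell_p\in X^*$ and $v_p\in X^{**}$, $p\in J$, such that

$$\|\ell_p\|\le2,\qquad\|v_p\|=1,\qquad v_p|_S=0,$$

and such that $v_p(\ell_q)$ equals $1$ for $p=q$ and $0$ otherwise.

Put $\beta=r/(2m)$, $\tau=\delta/(\beta m)$, $L=(\ell_p)$ and $P=\beta W_{L,\tau}$. By (2.2), $\|P\|_0\le\delta$ and $\|P'\|_0\le r$. By (2.3),

$$(F+P)'(x)v_p=\beta w_p(\ell_p(x)/\tau)$$

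for all $F\in\mathcal F$, $x\in X$ and $p\in J$. Lemma 2.2 gives $s(F+P)\ge r/(4m^2)$.

*Case (A3).* Let $Z$ be a separable infinite-dimensional closed subspace of $X$. Condition (A3), applied to the open unit ball, provides a $C^1$ bump function on $Z$. Hence $Z^*$ is separable [9, Theorem II.5.3]. Choose unit vectors $z_k\in Z$ annihilated by the first $k$ terms of a dense sequence in $Z^*$. They converge weakly to zero.

By the Bessaga–Pełczyński selection principle [1, Section 1.5], a subsequence is basic with basis constant at most $2$. Extend its coordinate functionals to $X$ and relabel. We get a biorthogonal system $(v_{k,p},\ell_{k,p})$ in $X\times X^*$, indexed by $k\ge1$ and $p\in J$, with

$$\|v_{k,p}\|=1,\qquad\|\ell_{k,p}\|\le4,\qquad v_{k,p}\to0\ \text{weakly as }k\to\infty.$$

Set $\beta=r/(12m)$ and $\eta=\beta/(8m)$. Let $U_k$ be the interior of the set

$$\{x:\ |F'(x)v_{l,p}|\le\eta\ \text{ for all }F\in\mathcal F,\ l\ge k,\ p\in J\}.$$

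The sets $U_k$ increase. They also cover $X$. Indeed, at a given point the inequalities hold with $\eta/2$ once $k$ is large, and by continuity of the derivatives they then hold with $\eta$ in a neighborhood.

Let $u_k$ correspond to $U_k$ in (A3), and put $\rho=\sum_{k\ge1}2^{-k}u_k$. Then $\rho$ is of class $C^1$, $0<\rho\le1$ and $\|\rho'\|_0\le1$. If $x\notin U_k$, then $u_1(x)=\dots=u_k(x)=0$. Therefore

$$\rho(x)>2^{-k}\quad\text{implies}\quad x\in U_k.\tag{3.1}$$

Choose smooth functions $\psi_k:R\to[0,1]$ equal to $1$ on $[2^{-k},2^{-k+1}]$ and supported in $(2^{-k-1},2^{-k+2})$. At most three of them are nonzero at any point. Choose $\tau_k>0$ such that

$$\beta m\sum_{k\ge1}\tau_k(1+\|\psi_k'\|_0)\le\min\{\eta,\delta\}.\tag{3.2}$$

With $L_k=(\ell_{k,p})_{p\in J}$ and $W_k=W_{L_k,\tau_k}$, define

$$P(x)=\beta\sum_{k\ge1}\psi_k(\rho(x))W_k(x).$$

The sum is locally finite because $\rho$ is positive and continuous. Hence $P\in\mathcal C$. By (2.2) and (3.2), $\|P\|_0\le\delta$ and

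$$P'(x)=\beta\sum_{k\ge1}\psi_k(\rho(x))W_k'(x)+R(x),\qquad\|R(x)\|\le\eta.\tag{3.3}$$

It follows that $\|P'\|_0\le12(m-1)\beta+\eta\le r$.

Fix $x\in X$ and $F\in\mathcal F$, and take $k\ge1$ with $2^{-k}<\rho(x)\le2^{-k+1}$. Then $\psi_k(\rho(x))=1$, and $x\in U_k$ by (3.1). Biorthogonality and (2.3) show that $W_l'(x)v_{k,p}=0$ for $l\ne k$. Thus (2.3) and (3.3) give

$$\big|(F+P)'(x)v_{k,p}-\beta w_p(\ell_{k,p}(x)/\tau_k)\big|\le2\eta,\quad p\in J.$$

By Lemma 2.2, $\sigma((F+P)'(x))\ge\beta/(2m)-2\eta=r/(48m^2)$.

*Case (A1).* We may assume that $X$ is the Euclidean space $R^n$, since an equivalent norm changes only $c$. Dividing $F$ and $\delta$ by $r$, we may also assume that $r=1$.

We first fix constants that depend only on $n$ and $m$. Let $\chi:R^n\to[0,1]$ be smooth, equal to $1$ on $B(0,2)$, and supported in $B(0,3)$. There is $C\ge1$ such that every map of the form

$$Q(x)=\chi((x-z)/t)\,T(x-z),\qquad z\in R^n,\ t>0,\ T\in(X^*)^m,\tag{3.4}$$

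satisfies

$$\|Q\|_0\le Ct\|T\|,\qquad\|Q'\|_0\le C\|T\|,\qquad\operatorname{Lip}(Q')\le C\|T\|/t.\tag{3.5}$$

There is also $K_1$ such that, for $b\in(0,1]$, each ball of radius $2t$ contains a $(bt/2)$-net of at most $K_1b^{-n}$ points.

Let $K$ be as in Lemma 2.3, and put $N=40^n$ and $a_1=(CN)^{-1}$. For $k=1,\dots,N$ successively, choose $b_k\in(0,a_k/4]$ so small that

$$K_1b_k^{-n}K(4b_k)^{n+1}<\operatorname{vol}\{T:\|T\|\le a_k\},\tag{3.6}$$

and put $a_{k+1}=b_k/(CN)$. We shall prove (1.5) with $c=b_N$.

Next we construct a covering adapted to $F$. The function

$$\rho(x)=\tfrac1{10}\sup\{t\in(0,\delta]:\operatorname{diam}F'(B(x,t))\le b_N\}$$

is positive and Lipschitz with constant $1/10$. Take a maximal set of points $x_\nu$ such that $\|x_\nu-x_{\nu'}\|\ge\max\{\rho_\nu,\rho_{\nu'}\}$ for $\nu\ne\nu'$, where $\rho_\nu=\rho(x_\nu)$. Put $B_\nu=B(x_\nu,2\rho_\nu)$ and $B_\nu^*=B(x_\nu,3\rho_\nu)$. By maximality, each $x$ has an index $\nu$ with

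$$\|x-x_\nu\|<\max\{\rho(x),\rho_\nu\}\le\rho_\nu+\|x-x_\nu\|/10.$$

Hence the balls $B_\nu$ cover $R^n$.

If $B_\nu^*$ meets $B_{\nu'}^*$, the Lipschitz bound on $\rho$ gives $\rho_\nu/2\le\rho_{\nu'}\le2\rho_\nu$. For these indices $\nu'$, the open balls with centers $x_{\nu'}$ and radii $\rho_\nu/4$ are disjoint and lie in $B(x_\nu,10\rho_\nu)$. So $B_\nu^*$ meets at most $N$ balls of the family $\{B_{\nu'}^*\}$, itself included. The family is therefore locally finite and countable. Color it successively with the colors $1,\dots,N$ so that balls of the same color are disjoint.

We now define maps $Q_\nu$ of the form (3.4), with $z=x_\nu$, $t=\rho_\nu$ and $T=T_\nu$, where $\|T_\nu\|\le a_k$ if $\nu$ has color $k$. Write $P_k$ for the sum of the $Q_\nu$ with colors at most $k$, and put $P_0=0$.

Suppose that $P_{k-1}$ is defined and that $\nu$ has color $k$. By (3.5), $P_{k-1}'$ is Lipschitz on $B_\nu$ with constant $2NCa_1/\rho_\nu=2/\rho_\nu$. Take a $(b_k\rho_\nu/2)$-net $E_\nu\subset B_\nu$ with at most $K_1b_k^{-n}$ points. By Lemma 2.3 and (3.6) there is $T_\nu$ with $\|T_\nu\|\le a_k$ and

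$$\sigma\big(F'(x_\nu)+P_{k-1}'(y)+T_\nu\big)\ge4b_k,\quad y\in E_\nu.\tag{3.7}$$

This completes the inductive step.

Put $P=P_N$. At each point at most one term of each color contributes to $P$ and $P'$. Thus (3.5) gives

$$\|P\|_0\le\delta,\qquad\|P'\|_0\le1,\qquad\|P'-P_k'\|_0\le NCa_{k+1}=b_k.$$

Let $x\in B_\nu$, where $\nu$ has color $k$. Then $P_k'(x)=P_{k-1}'(x)+T_\nu$ and $\|F'(x)-F'(x_\nu)\|\le b_N$. Also, $\|P_{k-1}'(x)-P_{k-1}'(y)\|\le b_k$ for some $y\in E_\nu$. By (3.7),

$$\sigma((F+P)'(x))\ge4b_k-b_N-b_k-b_k\ge b_N.$$

Theorem 1.2 is proved. □

## 4 Proof of Theorem 1.1

The following lemma is needed only for $Y=\mathcal M_I^a$.

**Lemma 4.1** *Let $X$ satisfy (A1) or (A3), or have the Radon–Nikodým property. For each $H\in\mathcal M$ and $\varepsilon>0$ there is a $C^1$ function $u$ with $\|u\|_1\le\varepsilon$ such that $\varphi_H+u$ attains its infimum.*

*Proof* Under (A1) take $u=0$. Under (A3) the space has a Lipschitz $C^1$ bump function. On such a space, the smooth variational principle of [10] provides the required $u$ for every real-valued lower semicontinuous function that is bounded below.

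Suppose that $X$ has the Radon–Nikodým property. Stegall's principle [15] states that a lower semicontinuous function bounded below on a closed ball attains its minimum there after the addition of a suitable linear functional of arbitrarily small norm. Choose $R\ge1$ with $\varphi_H\ge\inf\varphi_H+1$ outside $B(0,R)$, and put $a=\min\{\varepsilon/2,1/5\}$. Choose $\ell\in X^*$ with $\|\ell\|\le a/R$ such that $\varphi_H+\ell$ attains its minimum on $B(0,R)$.

Let $\phi$ be smooth, with $\phi(t)=t$ on $[-1,1]$, $|\phi|\le2$ and $|\phi'|\le1$. Put $u=a\phi(\ell/a)$. Then $\|u\|_1\le\varepsilon$, and $u=\ell$ on $B(0,R)$. The minimum of $\varphi_H+u$ on this ball is at most $\inf\varphi_H+a$, while outside the ball $\varphi_H+u\ge\inf\varphi_H+1-2a$. Hence the minimum is global. □

**Proposition 4.1** *Let $X$ and $Y$ be as in Theorem 1.1 and let $c$ be as in Theorem 1.2. For each $F\in Y$ and $t\in(0,1]$ there is $\tilde F\in Y$ such that*

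$$\|\tilde F-F\|_1\le6t,\qquad s(\tilde F)\ge ct/2.$$

*Proof* For $Y=\mathcal C$ and $Y=\mathcal M$, apply Theorem 1.2 with $r=\delta=t$. For $Y=\mathcal M_I$ and $Y=\mathcal M_I^a$ we make three perturbations. The first forces the functions $f_i$, $i\in I$, to be nearly active along every minimizing sequence. The second makes $s$ positive. The third adds constants so that (1.2) holds again.

Put $\gamma=\inf\varphi_F$. Let $\phi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,t/2]$ and to $0$ on $[t,\infty)$. Define

$$q(x)=\prod_{i=1}^m\phi(f_i(x)-\gamma)\prod_{i\in I}\phi(\gamma-f_i(x)),$$

$$E=\{x:\ \varphi_F(x)\le\gamma+t,\ \ f_i(x)\ge\gamma-t\ \text{ for all }i\in I\}.$$

The set $E$ is closed and bounded, and $q$ vanishes outside it. Since $F'$ is bounded on $E$, we have $\|q\|_1<\infty$. Along a sequence satisfying (1.2), $q$ eventually equals $1$. Choose $\kappa\in(0,t]$ with $\kappa\|q\|_1\le t$, and put $F_1=F-\kappa qe$. Then

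$$\inf\varphi_{F_1}=\gamma-\kappa,\qquad\varphi_{F_1}\ge\gamma\ \text{ outside }E.\tag{4.1}$$

Apply Theorem 1.2 to $F_1$ with $r=t$ and $\delta=\kappa/8$ to obtain $P$. If $Y=\mathcal M_I$, put $u=0$. If $Y=\mathcal M_I^a$, obtain $u$ from Lemma 4.1 with $H=F_1+P$ and $\varepsilon=\min\{\kappa/8,ct/2\}$. The map

$$F_2=F_1+P+ue=(g_1,\dots,g_m)$$

belongs to $\mathcal M$ and satisfies

$$\|F_2-F_1\|_0\le\kappa/4,\qquad\|F_2-F\|_1\le3t,\qquad s(F_2)\ge ct/2.\tag{4.2}$$

Let $\{x_k\}$ be a minimizing sequence for $\varphi_{F_2}$, chosen constant if $Y=\mathcal M_I^a$. By (4.1) and (4.2), $\inf\varphi_{F_2}\le\gamma-3\kappa/4$, while $\varphi_{F_2}\ge\gamma-\kappa/4$ outside $E$. Hence $x_k\in E$ for large $k$. For these $k$ and for $i\in I$,

$$0\le\varphi_{F_2}(x_k)-g_i(x_k)\le\varphi_F(x_k)-f_i(x_k)+\kappa/2\le3t.$$

Passing to a subsequence, we may assume that $\varphi_{F_2}(x_k)-g_i(x_k)$ converges to some $\xi_i\in[0,3t]$ for each $i\in I$. Put $\xi_i=0$ for $i\notin I$, and let $\tilde F=F_2+(\xi_1,\dots,\xi_m)$.

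We have $\varphi_{\tilde F}\ge\varphi_{F_2}$. Moreover, $g_i(x_k)+\xi_i\to\inf\varphi_{F_2}$ for $i\in I$, and $\limsup_kg_i(x_k)\le\inf\varphi_{F_2}$ for $i\notin I$. Thus $\inf\varphi_{\tilde F}=\inf\varphi_{F_2}$, and $\tilde F$ satisfies (1.2) along $\{x_k\}$. So $\tilde F\in Y$. Adding constants does not change $s$, and the two estimates follow from (4.2). □

*Completion of the proof of Theorem 1.1* The set $\mathcal G$ is closed by (1.3). Put $\alpha=c/96$. Given $F\in Y$ and $r\in(0,1]$, take $\tilde F$ from Proposition 4.1 with $t=r/12$. If $H\in Y$ and $d(H,\tilde F)\le\alpha r$, then $\|H-\tilde F\|_1\le2\alpha r$ by (1.1). Hence

$$d(H,F)\le\alpha r+r/2\le r,\qquad s(H)\ge cr/24-2\alpha r=cr/48>0.$$

Therefore $\mathcal G\cap Y$ is porous in $Y$. □

## 5 Examples

**Example 5.1** *The number $m-2$ in the definition of $\Sigma$ cannot be raised to $m-1$.* Let $F\in\mathcal M$ and $\varepsilon>0$. Ekeland's principle gives a point $x$ and a convex combination $\lambda F'(x)$ of norm at most $\varepsilon$. Subtracting this combination from each $f_i'(x)$ gives a linearly dependent tuple within $\varepsilon$ of $F'(x)$. With the enlarged $\Sigma$ we would therefore have $s=0$ on all of $\mathcal M$.

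**Example 5.2** *The bound $2m-3$ in (A1) is sharp for Theorem 1.2.* Let $X=R^n$. If $n\le m-2$, then $s$ vanishes identically. If $m-1\le n\le2m-4$, put $k=n-m+2$, so that $1\le k\le m-2$. Write $x=(z,y)\in R^{m-2}\times R^k$ and $\bar z=(z_1,\dots,z_k)$, and let

$$F(z,y)=\big(z,\ \|y\|^2/2,\ \langle\bar z,y\rangle\big).$$

For $H$ close to $F$, the upper left $(m-2)\times(m-2)$ block of $H'$ is invertible. On the unit ball of the $(y,\bar z)$-space, its Schur complement is continuous and uniformly close to the $2\times k$ matrix with rows $y$ and $\bar z$. By Brouwer's theorem it vanishes somewhere, and there $H'$ has rank $m-2$. Thus $F$ is an interior point of $\mathcal G$.

**Example 5.3** *The assertion on compact sets fails in finite dimensions.* Let $\chi$ be as in Section 3. The maps $F_T(x)=\chi(x)Tx$ with $\|T\|\le1$ form a compact set. If $\|P'\|_0\le1$, then $s(F_T+P)=0$ for $T=-P'(0)$.

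**Example 5.4** *In $\ell_2$, the derivative of $P$ cannot be required to be uniformly continuous.* Let $h_0,h_1,\dots$ be an orthonormal basis, and let $\{T_j\}$ be dense in the unit ball of $(\ell_2^*)^m$. For $k,j\ge1$ put $x_{kj}=4kh_0+h_j/k$. The balls $B(x_{kj},1/(2k))$ are disjoint and form a locally finite family. Take a smooth $\phi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$, and define

$$F(x)=\sum_{k,j}\phi(4k^2\|x-x_{kj}\|^2)\,T_j(x-x_{kj}).$$

Then $F$ is of class $C^\infty$ and $F'(x_{kj})=T_j$. Suppose that $\|P'\|_0\le1$ and that $P'$ is uniformly continuous. Choose $j(k)$ with $\|T_{j(k)}+P'(4kh_0)\|\le1/k$. Then $(F+P)'(x_{k\,j(k)})\to0$, and so $s(F+P)=0$.
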